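# Global Stability of the Endemic Equilibrium of a Discrete-Time SIS Model on Reciprocal Networks with Long Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The endemic equilibrium of the discrete-time networked Susceptible-Infected-Susceptible (SIS) model is known to attract every nonzero state when the network is strongly connected and the sampling period satisfies $h(\delta_i+\sum_j\beta_{ij})\le1$. The model is well posed under the weaker conditions $h\delta_i\le1$ and $h\sum_j\beta_{ij}\le1$. For well-posed models on connected reciprocal networks, which include undirected networks with arbitrary heterogeneous rates, we show that the constant $1$ in the known condition can be raised to $1.95$. An example with one zero curing rate shows that it cannot be raised to $2$. The proof uses an energy function of two consecutive states, and it covers models that no nonnegative linear comparison system can handle. For general strongly connected networks we give a smaller extension, which covers every well-posed sampling period when the curing rates are equal.

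## 1. INTRODUCTION

Networked SIS models describe how infections, computer viruses and information persist in a structured population. Since data on these processes arrive at fixed intervals, the models are often formulated in discrete time. The sampling period is then set by the data and need not be short. It has no effect on the equilibria, but a long period destroys the order-preserving property on which the stability theory rests. In this paper we ask how long the period may be before convergence to the endemic equilibrium is lost.

### 1.1 Related Work

Paré et al. (2018) study the Euler discretization of the mean-field SIS model with infection rates $\beta_{ij}$, curing rates $\delta_i$ and sampling period $h$. Its states remain in $[0,1]$ when

$$h\delta_i\le1,\qquad h\sum_j\beta_{ij}\le1\qquad\text{for all }i. \tag{1}$$

They prove extinction below the epidemic threshold and the existence of an endemic equilibrium above it. Its stability is not automatic: Ahn and Hassibi (2013) exhibit an unstable endemic equilibrium in a related model, with parameters violating (1).

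Under the stronger condition

$$h\Big(\delta_i+\sum_j\beta_{ij}\Big)\le1\qquad\text{for all }i, \tag{2}$$

Prasse and Van Mieghem (2019) prove convergence from initial states below the endemic equilibrium. Liu, Cui, Li and Buss (2020, Theorem 1) prove convergence from every nonzero state on strongly connected networks, and they propose relaxing (2) as a further problem. Gracy et al. (2023) extend that theorem to a bivirus model using monotone systems theory. For one virus their sampling condition is again (2).

Our method borrows from the theory of symmetric neural networks with parallel updating, where energy functions of two consecutive states go back to Goles and Olivos (1980) and Marcus and Westervelt (1989). In those networks the next state of a node depends only on its input. An SIS node also multiplies the input by its own susceptible fraction, so those energy functions do not apply directly.

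### 1.2 Contribution

Our main result, Theorem 1, concerns connected reciprocal networks satisfying (1). It shows that the endemic equilibrium is globally stable when the right-hand side of (2) is replaced by $1.95$. Condition (2) may cover only about half of the periods permitted by (1). On these networks the new condition always covers at least $97.5\%$ of them, and often all of them.

The statement is false with the constant $2$ if zero curing rates are allowed, as they are in Paré et al. (2018) and Liu et al. (2020). We do not determine the optimal constant in $[1.95,2]$.

Without reciprocity we prove less. Proposition 1 adapts the argument of Liu et al. (2020) so that (2) is needed only with the infection pressure evaluated at the equilibrium. It contains their theorem.

Section 2 sets up the model, Section 3 contains the results and proofs, and Section 4 gives two exact examples.

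*Notations:* Inequalities and absolute values of vectors and matrices are entrywise, and $a\gg b$ means $a_i>b_i$ for all $i$. We write $\rho(M)$ for the spectral radius, $e_i$ for the $i$th unit vector, $\mathbf 1$ and $\mathbf 0$ for the vectors of ones and zeros, and $a_+=\max\{a,0\}$.

## 2. PRELIMINARIES AND MODEL DESCRIPTION

### 2.1 Graph Theory

A network on $N\ge2$ nodes is described by a nonnegative matrix $B=[\beta_{ij}]$, with an edge from $j$ to $i$ when $\beta_{ij}>0$. Self-loops are allowed. Strong connectivity is equivalent to irreducibility of $B$.

We call the network *reciprocal* if there is a vector $\pi\gg\mathbf 0$ such that

$$\pi_i\beta_{ij}=\pi_j\beta_{ji}\qquad\text{for all }i,j. \tag{3}$$

An undirected weighted graph with individual infection rates is reciprocal: if $\beta_{ij}=\beta_ia_{ij}$ with $a_{ij}=a_{ji}$ and $\beta_i>0$, take $\pi_i=1/\beta_i$. So is any tree with arbitrary positive weights in the two directions of each edge, since (3) can be solved outward from a root.

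### 2.2 Properties of Nonnegative Matrices

*Lemma 1.* (Horn and Johnson, 2013, Chapter 8) Let $M$ be a nonnegative square matrix and let $\xi\gg\mathbf 0$.

i) If $M\xi\ll\xi$, then $\rho(M)<1$.

ii) If $M$ is irreducible, it has strictly positive left and right eigenvectors for $\rho(M)$. In this case $M\xi\ge\xi$ implies $\rho(M)\ge1$, with equality exactly when $M\xi=\xi$.

### 2.3 Networked Discrete-Time SIS Model

Let $D=\operatorname{diag}(\delta_1,\dots,\delta_N)$, and put

$$W=[w_{ij}]=hB,\qquad d_i=h\delta_i,\qquad b_i=\sum_jw_{ij}.$$

The infection levels evolve by $x(k+1)=f(x(k))$, where

$$f_i(x)=(1-d_i)x_i+(1-x_i)(Wx)_i. \tag{4}$$

*Assumption 1.* The matrix $B$ is nonnegative and irreducible, and $\delta_i\ge0$ for all $i$.

*Assumption 2.* The period $h>0$ satisfies (1), that is, $d_i\le1$ and $b_i\le1$ for all $i$.

*Assumption 3.* We have $\rho(I-hD+hB)>1$.

Under Assumption 2, $f$ maps $[0,1]^N$ into itself, because $f_i(x)$ is a convex combination of $1-d_i$ and $(Wx)_i$. Without self-loops the assumption is also necessary for this, since $f_i(e_i)=1-d_i$ and $f_i(\mathbf 1-e_i)=b_i$.

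Given Assumptions 1 and 2, Assumption 3 says that $B-D$ has an eigenvalue with positive real part. It therefore does not depend on $h$.

The next fact is known (Paré et al., 2018). We include a proof that covers zero curing rates.

*Lemma 2.* Under Assumptions 1–3, the equilibria of (4) in $[0,1]^N$ are $\mathbf 0$ and a single point $x^*\gg\mathbf 0$.

**Proof.** At an equilibrium, $x_i=0$ forces $(Wx)_i=0$. By irreducibility, every nonzero equilibrium is thus strictly positive. These equilibria are the fixed points in $(0,1]^N$ of the order-preserving map
$$T_i(x)=\frac{(Wx)_i}{d_i+(Wx)_i}.$$
A positive right eigenvector $\xi$ of $I-hD+W$ satisfies $(W\xi)_i>d_i\xi_i$, so $T(\eta\xi)\ge\eta\xi$ for small $\eta>0$. The iterates of $\eta\xi$ under $T$ increase to a fixed point.

Suppose that $x,y$ are fixed points and $c=\max_j x_j/y_j>1$, with the maximum attained at $i$. Then $x_i\le T_i(cy)<cT_i(y)=x_i$, a contradiction. Hence $x\le y$, and by symmetry $x=y$. ∎

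Set $\theta_i=d_i+(Wx^*)_i$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N)$. The equilibrium equation and the Jacobian at $x^*$ are

$$Wx^*=\Theta x^*,\qquad J=I-\Theta+\operatorname{diag}(\mathbf 1-x^*)W. \tag{5}$$

We call $x^*$ *globally stable* if $\rho(J)<1$ and $x(k)\to x^*$ for every $x(0)\in[0,1]^N\setminus\{\mathbf 0\}$. In that case $x^*$ is asymptotically stable and each of these trajectories converges exponentially.

## 3. MAIN RESULTS

We use the invariance principle in the following form. For a continuous self-map of a compact set, the $\omega$-limit set of a trajectory is nonempty and is mapped onto itself. A continuous function that does not increase along the trajectory is constant on this set.

*Lemma 3.* Let Assumptions 1–3 hold. If $\rho(J)<1$ and every $\omega$-limit set in $[0,1]^N$ consists of equilibria, then $x^*$ is globally stable.

**Proof.** First, $x\ne\mathbf 0$ implies $f(x)\ne\mathbf 0$. Otherwise both terms of (4) vanish at every node, so $x_j>0$ and $w_{ij}>0$ imply $x_i=1$. Strong connectivity gives $x=\mathbf 1$, and hence $d_i=1$ for all $i$. Then $\rho(I-hD+W)=\rho(W)\le1$, contrary to Assumption 3.

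Now let $x(0)\neq\mathbf 0$. If $x^*$ is a limit point, the trajectory converges to it because $\rho(J)<1$. The only alternative is $x(k)\to\mathbf 0$.

Choose $\eta\in(0,1)$ so that $M=I-hD+(1-\eta)W$ has $\rho(M)>1$, and let $\nu\gg\mathbf 0$ be a corresponding left eigenvector. If $x(k)\to\mathbf 0$, then $x(k+1)\ge Mx(k)$ for all large $k$. Thus $\nu^\top x(k+1)\ge\rho(M)\nu^\top x(k)>0$ for these $k$, which is impossible. ∎

### 3.1 Stability on Directed Networks under an Equilibrium Condition

The following proof uses the comparison matrix of Liu et al. (2020). We observe that it needs less than (2).

*Proposition 1.* Let Assumptions 1–3 hold. If $\theta_i\le1$ for all $i$, then $x^*$ is globally stable. This condition holds under (2), and it holds whenever all curing rates are equal.

**Proof.** With $z=x-x^*$ we have
$$f_i(x)-x_i^*=(1-\theta_i)z_i+(1-x_i)(Wz)_i.$$
The matrix $F=I-\Theta+W$ is nonnegative and irreducible, and $Fx^*=x^*$. By Lemma 1, $\nu^\top F=\nu^\top$ for some $\nu\gg\mathbf 0$. Therefore
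$$\nu^\top|f(x)-x^*|\le\nu^\top|z|-\sum_i\nu_ix_i(W|z|)_i.$$
The last sum vanishes at every $\omega$-limit point. At such a point, $x_i>0$ and $w_{ij}>0$ imply $x_j=x_j^*>0$. By strong connectivity the point is $\mathbf 0$ or $x^*$. Moreover, $J\ge0$ and $Jx^*=x^*-\operatorname{diag}(x^*)Wx^*\ll x^*$, so Lemmas 1 and 3 apply.

Under (2) we have $\theta_i\le d_i+b_i\le1$. If instead $d_i=d$ for all $i$, let $m=\max_ix_i^*$. The equilibrium equation at a maximizing node gives $dm\le(1-m)m$, so $\theta_i\le d+m\le1$ for all $i$. ∎

### 3.2 Global Stability on Reciprocal Networks

When some $\theta_i$ exceeds $1$, the error at node $i$ feeds back on itself with a negative coefficient and the preceding argument fails. Our main theorem covers this regime.

*Theorem 1.* Let Assumptions 1–3 hold and let the network be reciprocal. If

$$h\Big(\delta_i+\sum_j\beta_{ij}\Big)\le1.95\qquad\text{for all }i, \tag{6}$$

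then the endemic equilibrium $x^*$ is globally stable.

The hypotheses of the theorem are in force until the end of its proof. Put $\varepsilon_i=2-d_i-b_i$, so that

$$\tfrac1{20}\le\varepsilon_i\le2,\qquad d_i\ge1-\varepsilon_i. \tag{7}$$

The susceptible fractions $s=\mathbf 1-x$ evolve by $s(k+1)=g(s(k))$, where

$$g_i(s)+s_i=d_i+\big(\varepsilon_i+(Ws)_i\big)s_i. \tag{8}$$

We write $u\in[0,1]^N$, $v=g(u)$ and $t=g(v)$ for three consecutive states. With $\alpha_i=\varepsilon_i+(Wv)_i$, we have

$$t_i+v_i=d_i+\alpha_iv_i,\qquad 0\le\alpha_i\le2-d_i. \tag{9}$$

For $p,q\ge0$ define
$$\phi(p,q)=\frac{q-p}{\max\{p,q\}},\qquad E(p,q)=\frac{(p-q)_+^2}{p},$$
with $0/0=0$. Then $(q-p)\phi(p,q)=E(p,q)+E(q,p)$.

The first estimate uses reciprocity.

*Lemma 4.* Any three consecutive states satisfy
$$\sum_i\pi_i\,\phi(u_i,v_i)(t_i-u_i)\ge\sum_i\pi_i\varepsilon_i\big[E(u_i,v_i)+E(v_i,u_i)\big].$$

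**Proof.** Write $\phi_i=\phi(u_i,v_i)$. Subtracting (8) at $u$ from (8) at $v$ gives
$$t_i-u_i-\varepsilon_i(v_i-u_i)=\sum_jw_{ij}(v_iv_j-u_iu_j).$$
Multiply by $\pi_i\phi_i$, sum over $i$, and use (3). The difference between the two sides of the claim equals
$$\frac12\sum_{i,j}\pi_iw_{ij}(\phi_i+\phi_j)(v_iv_j-u_iu_j).$$
If coordinates $i$ and $j$ both weakly increase from $u$ to $v$, or both weakly decrease, their term is nonnegative. Otherwise we may suppose that $v_i>u_i$ and $v_j<u_j$. Then
$$\phi_i+\phi_j=\frac{v_j}{u_j}-\frac{u_i}{v_i}=\frac{v_iv_j-u_iu_j}{v_iu_j},$$
and the term is again nonnegative. ∎

The second estimate concerns a single node. Define the oriented integral

$$L_i=\int_{t_i}^{u_i}\frac{(\sigma-v_i)_+}{\sigma^2}\Big[\alpha_i(\sigma-v_i)-2(\sigma-t_i)\Big]\,d\sigma. \tag{10}$$

The integrand is bounded on the interval of integration. This is clear if $v_i>0$. If $v_i=0$, then (8) shows that either $d_i=t_i=0$, in which case the integrand is constant, or $d_i>0$ and $u_i,t_i>0$.

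*Lemma 5.* For every node $i$,
$$L_i\le\varepsilon_i\big[E(u_i,v_i)+E(t_i,v_i)\big].$$
Equality is possible only if $u_i\le v_i$ and $t_i\le v_i$.

**Proof.** We omit the index $i$. If $u\le t$, the integrand is nonnegative on $[u,t]$, so $L\le0$. If $u>t$ and $t\le v$, the integrand is nonpositive because $\alpha\le2$, and again $L\le0$. Both assertions follow in these cases.

It remains to prove strict inequality when $v<t<u$. Here $d>0$, since $d=0$ would give $t\le v$ by (9). In particular $\alpha<2$.

On $[t,u]$ the integrand equals $E(\sigma,v)\kappa(\sigma)$, where
$$\kappa(\sigma)=\frac1\sigma\Big(\alpha-2\,\frac{\sigma-t}{\sigma-v}\Big).$$
The expression in parentheses is decreasing and is nonnegative at $t$. Hence $\kappa_+$ is nonincreasing. Let $r$ be the largest point of $[t,u]$ with $\kappa(r)\ge0$, and let
$$K=\int_t^u\kappa_+\,d\sigma=\int_t^r\kappa\,d\sigma.$$
On $[t,u]$ the function $E(\sigma,v)=\sigma-2v+v^2/\sigma$ is increasing and convex. Chebyshev's integral inequality for oppositely ordered functions, followed by convexity, gives
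$$L\le\frac{K}{u-t}\int_t^uE(\sigma,v)\,d\sigma\le\frac K2\big[E(u,v)+E(t,v)\big].$$
It therefore suffices to show that $K<2\varepsilon$.

Put $y=1-t/r$ and $\mu=v/r$, both in $[0,1)$, and put $\ell=\log(r/t)\ge y+y^2/2$. For $\sigma\le r$ we have $\sigma-v\le(1-\mu)\sigma$. Thus
$$K\le\int_t^r\Big(\frac\alpha\sigma-\frac{2(\sigma-t)}{(1-\mu)\sigma^2}\Big)d\sigma=\alpha y-\Big(\frac2{1-\mu}-\alpha\Big)(\ell-y).$$
Since $2/(1-\mu)>\alpha$, it follows that

$$K\le\alpha y-\Big(\frac1{1-\mu}-\frac\alpha2\Big)y^2\le\alpha y. \tag{11}$$

Next, divide the equation in (9) by $r\le1$ and use (7):
$$1-y=\frac dr+(\alpha-1)\mu\ge1-\varepsilon+(\alpha-1)\mu.$$
Equivalently,

$$y\le\varepsilon+(1-\alpha)\mu. \tag{12}$$

*Case 1: $y\le\varepsilon$.* By (11), $K\le\alpha\varepsilon<2\varepsilon$.

*Case 2: $y>\varepsilon$.* By (12), $\mu>0$ and $\alpha\le1-(y-\varepsilon)/\mu<1$. Then (11) gives
$$K\le y+\frac{y^2}2-\Big(\frac{y(y-\varepsilon)}\mu+\frac{y^2}{1-\mu}\Big).$$
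By the Cauchy–Schwarz inequality and $\sqrt{y(y-\varepsilon)}\ge y-\varepsilon$, the term in parentheses is at least
$$\big(\sqrt{y(y-\varepsilon)}+y\big)^2\ge4y^2-3\varepsilon y.$$
Consequently
$$K\le(1+3\varepsilon)y-\frac72y^2\le\frac{(1+3\varepsilon)^2}{14}.$$
This bound is less than $2\varepsilon$ exactly when $9\varepsilon^2-22\varepsilon+1<0$. That convex polynomial equals $-31/400$ at $\varepsilon=1/20$ and $-7$ at $\varepsilon=2$. It is therefore negative throughout the range in (7). ∎

**Proof of Theorem 1.** We verify the two hypotheses of Lemma 3.

*Step 1: The energy function.* For $p,q\ge0$, with $m=\max\{p,q\}>0$ and $n=\min\{p,q\}$, define the symmetric function
$$H_i(p,q)=\frac{n(n-d_i)}m-\varepsilon_in+(3-\varepsilon_i)m-2d_i\log m.$$
If $d_i=0$, it extends continuously by $H_i(0,0)=0$. Let

$$V(s)=\sum_i\pi_i\Big[H_i\big(s_i,g_i(s)\big)-\varepsilon_iE\big(g_i(s),s_i\big)-g_i(s)(Ws)_i\Big]. \tag{13}$$

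If $d_i>0$, then $s_i$ and $g_i(s)$ cannot both vanish, by (8). Since $E$ is continuous, $V$ is continuous on all of $[0,1]^N$.

By (3), $\sum_i\pi_iv_i(Wu)_i=\sum_i\pi_iu_i(Wv)_i$. Also $(Wv)_i=\alpha_i-\varepsilon_i$. Hence

$$\begin{aligned}V(v)-V(u)=\sum_i\pi_i\big[&H_i(t_i,v_i)-H_i(u_i,v_i)-(\alpha_i-\varepsilon_i)(t_i-u_i)\\&-\varepsilon_iE(t_i,v_i)+\varepsilon_iE(v_i,u_i)\big].\end{aligned} \tag{14}$$

*Step 2: An identity at each node.* Fix a node and omit its index. Consider
$$G(\sigma)=H(\sigma,v)-(\alpha-\varepsilon)\sigma-\phi(\sigma,v)(t-\sigma).$$
This function is continuous and piecewise continuously differentiable between $u$ and $t$. For $v=0$ this follows from the two cases listed after (10).

For $0<\sigma<v$ we have $\phi(\sigma,v)=1-\sigma/v$, and (9) gives
$$G'(\sigma)=\frac{2\sigma-d}{v}-\alpha+1-\frac\sigma v+\frac{t-\sigma}v=\frac{t+v-d}{v}-\alpha=0.$$
For $\sigma>v$ we have $\phi(\sigma,v)=v/\sigma-1$. Substituting $d=t+v-\alpha v$ in the second line below,
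$$\begin{aligned}G'(\sigma)&=2-\alpha-\frac{2d}\sigma+\frac{v(t-v+d)}{\sigma^2}\\&=-\alpha\Big(1-\frac v\sigma\Big)^2+2\Big(1-\frac v\sigma\Big)\Big(1-\frac t\sigma\Big).\end{aligned}$$
Thus $-G'$ is the integrand in (10), and $G(t)-G(u)=L$. Written out, this is

$$H(t,v)-H(u,v)-(\alpha-\varepsilon)(t-u)=L-\phi(u,v)(t-u). \tag{15}$$

*Step 3: The limit sets.* Insert (15) into (14), then apply Lemmas 4 and 5:

$$V(v)-V(u)\le\sum_i\pi_i\big[L_i-\varepsilon_iE(u_i,v_i)-\varepsilon_iE(t_i,v_i)\big]\le0. \tag{16}$$

Moreover, $V(v)=V(u)$ implies $u\le v$ and $t\le v$.

Let $\Omega$ be an $\omega$-limit set of $g$, and take a trajectory with $s(0)\in\Omega$. The function $V$ is constant along it. The triple $s(0),s(1),s(2)$ gives $s(2)\le s(1)$, while the triple $s(1),s(2),s(3)$ gives $s(1)\le s(2)$. So $s(1)=g(s(0))$ is an equilibrium. Since $g(\Omega)=\Omega$, every point of $\Omega$ is an equilibrium.

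*Step 4: The Jacobian.* Put $s^*=\mathbf 1-x^*$. If $S$ is a positive diagonal matrix, (3) shows that $I-\Theta+SW$ is self-adjoint for the inner product with weights $\pi_i/S_{ii}$. Letting $S\to\operatorname{diag}(s^*)$, we see that $J$ has real eigenvalues. An eigenpair $(\lambda,z)$ satisfies

$$|\lambda-1+\theta_i|\,|z_i|\le s_i^*(W|z|)_i\qquad\text{for all }i. \tag{17}$$

Suppose that $\lambda\ge1$. Scale $z$ so that $|z|\le x^*$, with equality at some node $i$. Then (5) and (17) give $\theta_ix_i^*\le s_i^*\theta_ix_i^*$. This is false, because $\theta_ix_i^*>0$ and $s_i^*<1$.

Suppose that $\lambda\le-1$. Then $|\lambda-1+\theta_i|\ge2-\theta_i=\varepsilon_i+(Ws^*)_i$. Multiplying (17) by $\pi_i$, summing, and using (3), we obtain
$$\sum_i\pi_i\big(\varepsilon_i+(Ws^*)_i\big)|z_i|\le\sum_i\pi_i(Ws^*)_i|z_i|.$$
This is false, because every $\varepsilon_i$ is positive.

Hence $\rho(J)<1$, and Lemma 3 completes the proof. ∎

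*Remark 1.* For symmetric rates the continuous-time SIS model is known to be a gradient system; see, e.g., arXiv:2612.37586. Replacing $g(s)$ by $s$ in (13) gives its potential, up to a positive factor and a constant. The cross term $g_i(s)(Ws)_i$ is the one used for symmetric neural networks. The new ingredients are the function $H_i$, chosen so that $G'$ vanishes below $v$, and Lemmas 4 and 5, which control the remainder.

The periods allowed by Assumption 2 form the interval $(0,h_{\max}]$, where
$$\frac1{h_{\max}}=\max_i\max\Big\{\delta_i,\sum_j\beta_{ij}\Big\}.$$

*Corollary 1.* Let Assumptions 1–3 hold and let the network be reciprocal.

i) The equilibrium $x^*$ is globally stable for every $h\in(0,\,0.975\,h_{\max}]$.

ii) If $\min\{\delta_i,\sum_j\beta_{ij}\}\le0.95/h_{\max}$ at every node, then $x^*$ is globally stable for every $h\in(0,h_{\max}]$.

**Proof.** In case i), $d_i+b_i\le2\cdot0.975$. In case ii), $d_i+b_i\le1+0.95$. Theorem 1 applies in both cases. ∎

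The hypothesis of ii) fails only if some node has both its curing rate and its total infection rate within $5\%$ of the largest such rate in the network. Without self-loops, the range in ii) is exact, since the model leaves $[0,1]^N$ for $h>h_{\max}$.

## 4. NUMERICAL EXAMPLES

Both examples use $h=1$ and are computed exactly.

*Example 1.* This example shows that Theorem 1 is beyond the reach of linear comparison. Let
$$B=\begin{bmatrix}0&1/2&1/2\\1/4&0&7/10\\1/4&7/10&0\end{bmatrix},\qquad D=\operatorname{diag}(1/3,1,1).$$
The network is reciprocal with $\pi=(1,2,2)^\top$, and Assumptions 1 and 2 hold. The sums $d_i+b_i$ are $4/3$, $1.95$ and $1.95$. The point $x^*=(1/3,1/6,1/6)^\top$ is an equilibrium, and $(I-D+B)x^*\gg x^*$ gives Assumption 3. By Theorem 1, $x^*$ is globally stable. Condition (2) would have required $h\le20/39$.

The Jacobian is
$$J=\begin{bmatrix}1/2&1/3&1/3\\5/24&-1/5&7/12\\5/24&7/12&-1/5\end{bmatrix}.$$
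Its eigenvalues are $-47/60$ and $(53\pm\sqrt{2049})/120$, so $\rho(J)\approx0.819$. However,
$$|J|\,(4,3,3)^\top=(4,\;191/60,\;191/60)^\top,$$
so $\rho(|J|)>1$ by Lemma 1.

Any nonnegative matrix $M$ with $|f(x)-x^*|\le M|x-x^*|$ near $x^*$ must satisfy $M\ge|J|$, and is therefore unstable. For the same reason, no weighted $\ell^1$ or $\ell^\infty$ distance to $x^*$ is a Lyapunov function, even locally.

*Example 2.* This example shows that $1.95$ cannot be replaced by $2$. Let
$$B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad D=\operatorname{diag}(1,0).$$
The network is undirected and Assumptions 1–3 hold, with $\rho(I-D+B)=(1+\sqrt5)/2$. We have $\max_i(d_i+b_i)=2$ and $x^*=(1/2,1)^\top$. Since $f(a,1)=(1-a,1)$, every $a\in[0,1]\setminus\{1/2\}$ gives an orbit of period two. The example relies on the zero curing rate of node 2.

## 5. CONCLUSION

For well-posed discrete-time SIS models on connected reciprocal networks, the endemic equilibrium is globally stable whenever it exists and $h(\delta_i+\sum_j\beta_{ij})\le1.95$ at every node. This nearly doubles the constant of Liu et al. (2020) for these networks, and the statement fails at $2$ when zero curing rates are allowed.

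We have not settled the constants strictly between $1.95$ and $2$, or the endpoint $2$ when all curing rates are positive. The energy function depends on reciprocity, so Theorem 1 makes no claim about general directed networks.
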